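\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\br}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DCal}{\mathcal{D}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{Non-Convex Self-Concordant Minimization Without the Base Function: A Universal Algorithm and a Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

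\begin{abstract}
A non-convex function $f$ is $F$-based self-concordant if $f+F$ is self-concordant. Regularized Newton methods find an $\epsilon$-stationary point of such a function in $O(\epsilon^{-2})$ iterations, but they must be given the base $F$, and their guarantee is only as good as that choice. We show that the base need not be given. A randomized method that uses only values of $f$ produces a list of points of which, for \emph{all admissible bases simultaneously}, at least half are $\epsilon$-stationary. It uses $\widetilde O(n^5\Delta\epsilon^{-2})$ evaluations plus a term that is independent of $\epsilon$ up to logarithms, where $n$ is the dimension and $\Delta$ is the initial gap. Euclidean constants and condition numbers enter only through logarithms. The additive term is polynomial in an affine-invariant \emph{distortion} of the base, which is finite for every base when the sublevel set is compact, and constant for arbitrarily weighted logarithmic barriers. We also prove that every deterministic method needs a number of queries polynomial in the distortion, even in dimension four and with derivatives of all orders, on problems that Newton's method solves in $O(1)$ steps once it has the base.
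\end{abstract}

\section{Introduction}\label{sec:intro}
In the classical theory of self-concordance \cite{NN94,Nes18}, the objective supplies its own geometry. Newton's method needs no norm and no Lipschitz constant, and its complexity is unaffected by a linear change of variables. This feature is lost in the non-convex setting, where the Hessian no longer defines a norm. Cubic regularization \cite{NP06}, its faster successors \cite{HZ26} and random search \cite{NS17} work in a norm fixed in advance, and their bounds are polynomial in smoothness constants measured in that norm.

Goldfarb, Lai, Lin and Zhang \cite{GLLZ} recently restored a local geometry by adding a convex \emph{base} $F$ for which $f+F$ is $\kappa$-self-concordant. Their regularized Newton method (RNM) drives the measure
\begin{equation}\label{eq:nu}
\nu_{f,F}(x)=\sqrt{\nabla f(x)^\top\big(\nabla^2(f+F)(x)\big)^{-1}\nabla f(x)}
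\end{equation}
below $\epsilon\le1/\kappa$ in $O(\Delta\epsilon^{-2})$ iterations, where $\Delta=f(x_0)-\inf f$. Here the geometry is an input. A function has many bases, and an oversized one both shortens the steps and weakens the conclusion, since $\nu_{f,F}$ decreases as $\nabla^2F$ grows. Excessive regularization is the reason given in \cite{GLLZ} for the weak performance of RNM on matrix factorization. Their adaptive method (ARM) tunes one scalar multiple of a given $F$. The shape of $F$, which is a whole field of ellipsoids, is still left to the user. This raises the question that we study: \emph{can a method that sees only $f$ meet the guarantee of RNM for every base, including one chosen after the run?}

We show that it can. Our method uses
\begin{equation}\label{eq:intro}
\widetilde O\big(n^5\Delta\epsilon^{-2}+n^6\kappa^2\chi^4\Delta+n^3\big)
\end{equation}
values of $f$, where $\chi$ bounds the distortion of the base (Definition~\ref{def:distortion}). Every quantity displayed in \eqref{eq:intro} is affine invariant.

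The method never tries to identify a base. Since $\nabla^2f\preceq\nabla^2(f+F)$ for every convex $F$, the curvature of $f$ bounds the metrics of all bases from below. We accumulate this curvature in the precision matrix of a Gaussian. The Gaussian stays wide enough to overlap a descent step of every base, while a determinant argument shows that it becomes narrow enough for $f$ to be nearly constant on it. These two facts are compatible only if its samples are nearly stationary. The main difficulty is that the unknown metric varies: curvature observed at one point need not bound the metric at another, and the metric may blow up at the boundary of the domain. We handle the first problem by a three-point test and the second by a weak-type estimate for Gaussian measure.

\paragraph{Related work on self-concordance and reference functions}
The function class, the measure \eqref{eq:nu} and the descent inequality \eqref{eq:descent} are from \cite{GLLZ}; see \cite{SAMY26} for a recent application. Barrier methods for non-convex problems \cite{DS24} and methods for relatively smooth problems \cite{BBT17,LFN18,BSTV18} also take their reference function as an input. Ahmadi and Hall \cite{AH18} optimize over difference-of-convex decompositions of an explicitly given polynomial. Our condition (D1) below is modeled on the long-step Hessian estimates for self-scaled and hyperbolic barriers \cite{NT97,Gul97}.

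\paragraph{Related work on learning a metric}
Multidimensional backtracking \cite{KPSH23} and online scaling \cite{GCYU24} compete with the best \emph{fixed} preconditioner on smooth convex problems. Adapting a Gaussian to function values is the principle behind evolution strategies \cite{HO01,WSG14}, and our update of the precision matrix has the form used by Ye and Zhang \cite{YZ19}. Lee and Valiant \cite{LV16} blur a transformed objective with Gaussians at many scales to minimize star-convex functions with logarithmic dependence on the scale. We borrow this idea, and the log-determinant potential from ellipsoidal rounding \cite{Kha96}. We know of no published guarantee against an unknown, varying metric for non-convex objectives. Our lower bound reveals a hidden chain one link at a time, as in \cite{CDHS20}, and then alters the function away from the queries, as is done in nonsmooth optimization \cite{JKLSZ23}.

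\paragraph{Contributions} Our results are the following.
\begin{enumerate}
\item We introduce the distortion of a base and bound it for arbitrary bases. It does not depend on the coordinates, or on the weights and the number of barrier and regularization terms (Proposition~\ref{prop:distortion}).
\item We give a base-free method with complexity \eqref{eq:intro}. Its guarantee holds for all admissible bases on a single event of high probability (Theorem~\ref{thm:main}).
\item We prove that deterministic methods of any order need $\chi^{\Omega(1)}$ queries without the base, already for $n=4$ and constant $\Delta$, $\kappa$ and $\epsilon$ (Theorem~\ref{thm:lower}). Whether randomized methods must also pay polynomially in $\chi$ is left open.
\end{enumerate}

\paragraph{Organization} Section~\ref{sec:bases} defines the distortion and gives examples. Section~\ref{sec:alg} presents the method and its analysis. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclu} concludes.

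\section{Bases and Their Distortion}\label{sec:bases}
Let $f:\br^n\to\br\cup\{+\infty\}$ be bounded below and of class $C^3$ on its open domain. A closed convex function $g$, of class $C^3$ on its open domain, is \emph{$\kappa$-self-concordant} if $|\nabla^3g(x)[h,h,h]|\le2\kappa\|h\|_x^3$, where $\|h\|_x^2=\nabla^2g(x)[h,h]$. Let $\omega(t)=t-\log(1+t)$ and $\omega_\star(t)=-t-\log(1-t)$. We use the following facts \cite[Theorems 5.1.5 and 5.1.7--5.1.9]{Nes18}, with $r=\kappa\|h\|_x$. If $r<1$, then $x+h\in\dom g$ and
\begin{gather}
(1-r)\|v\|_x\le\|v\|_{x+h}\le(1-r)^{-1}\|v\|_x,\label{eq:sc1}\\
\kappa^{-2}\omega(r)\le g(x+h)-g(x)-\nabla g(x)^\top h\le\kappa^{-2}\omega_\star(r).\label{eq:sc2}
\end{gather}
The lower bound in \eqref{eq:sc2} holds for all $h$.

\begin{definition}[\cite{GLLZ}]
A convex function $F$ is a \emph{base} of $f$ with constant $\kappa>0$ if $\dom f\subseteq\dom F$, the function $f+F$ is $\kappa$-self-concordant, and $G_F(x):=\nabla^2(f+F)(x)\succ0$ on $\dom f$.
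\end{definition}

Once a base is fixed, we write $\|h\|_x=\|h\|_{G_F(x)}$, where $\|h\|_A^2=h^\top Ah$. Put $\bar T=1/(4\kappa^2)$. Since $F$ is convex and $\omega_\star(t)\le t^2$ on $[0,\frac12]$, Eq.~\eqref{eq:sc2} gives the descent inequality
\begin{equation}\label{eq:descent}
f(x+h)\le f(x)+\nabla f(x)^\top h+\|h\|_x^2\qquad\text{whenever }\|h\|_x^2\le\bar T.
\end{equation}
Given $x_0\in\dom f$, let $S=\{x:f(x)\le f(x_0)+\bar T\}$ and let $C\subseteq\dom f$ be its convex hull. We write $\osc_C\phi=\sup_C\phi-\inf_C\phi$.

\begin{definition}\label{def:distortion}
Let $\chi\ge1$. A base has \emph{distortion at most $\chi$} if, for all $v\in\br^n$,
\begin{enumerate}
\item[\rm(D1)] $t\|v\|_{tx+(1-t)y}\le\chi\|v\|_x$ for all $x,y\in C$ and $t\in(0,1]$;
\item[\rm(D2)] $\frac14\|v\|_x\le\|v\|_{x+h}\le4\|v\|_x$ whenever both points $x\pm\chi h$ lie in $C$.
\end{enumerate}
\end{definition}

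Both conditions are affine invariant. They restrict neither the size nor the condition number of $G_F$, and they allow it to blow up at the boundary of $C$.

\begin{proposition}\label{prop:distortion}
Let $\Omega\ge0$ and $\Phi(x)=\frac12x^\top Ax+\sum_i\lambda_i\phi_i(x)$, where $A\succeq0$ and $\lambda_i\ge0$. Suppose that each $\phi_i$ is either $-\log\det\mathcal A_i(x)$, with $\mathcal A_i$ affine and positive definite on $C$, or a $1$-self-concordant function that is finite on $C$ with $\osc_C\phi_i\le\Omega$. If $\nabla^2\Phi\preceq G_F\preceq4\nabla^2\Phi$ on $C$, then $F$ has distortion at most $4+8\Omega$. In particular, every base has distortion at most
\begin{equation}\label{eq:every}
6+8\kappa^2(\Delta+\osc_CF).
\end{equation}
\end{proposition}
\begin{proof}
We show that each summand of $\Phi$, with its own Hessian seminorm, satisfies (D1) and (D2) for $\chi=2+4\Omega$, with the factor $4$ in (D2) replaced by $2$. The squares of these inequalities can be added with nonnegative weights, and passing from $\nabla^2\Phi$ to $G_F$ loses a factor $2$.

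The quadratic term is trivial. For a log-determinant term, $\|v\|_x^2=\tr(\mathcal A(x)^{-1}V\mathcal A(x)^{-1}V)$ with $V$ independent of $x$. This expression is decreasing and homogeneous of degree $-2$ in $\mathcal A(x)$. It remains to note that $\mathcal A(tx+(1-t)y)\succeq t\mathcal A(x)$, and that $\frac12\mathcal A(x)\preceq\mathcal A(x+h)\preceq\frac32\mathcal A(x)$ if $x\pm2h\in C$.

Now let $\phi$ be of the second type. Let $z=tx+(1-t)y$ and $\|v\|_x\le\frac12$. Since $z\pm tv=t(x\pm v)+(1-t)y$, convexity and \eqref{eq:sc2} give
\[
2\omega(t\|v\|_z)\le\phi(z+tv)+\phi(z-tv)-2\phi(z)\le2t\omega_\star(\tfrac12)+2\big(t\phi(x)+(1-t)\phi(y)-\phi(z)\big)\le\tfrac12+2\Omega.
\]
As $\omega(s)\ge\frac s2-\frac14$, we get $t\|v\|_z\le1+2\Omega$, and (D1) follows by homogeneity. If $x\pm\chi h\in C$, then $2\omega(\chi\|h\|_x)\le\phi(x+\chi h)+\phi(x-\chi h)-2\phi(x)\le2\Omega$. Hence $\|h\|_x\le\frac12$, and \eqref{eq:sc1} gives (D2).

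For \eqref{eq:every}, take $\Phi=f+F$ and $\phi_1=\kappa^2\Phi$. By convexity $\sup_C\Phi=\sup_S\Phi$, so $\osc_C\Phi\le\Delta+\bar T+\osc_CF$.
\end{proof}

\subsection{Examples}
By \eqref{eq:every}, every base has finite distortion when $S$ is compact. We now look at the bases used in \cite{GLLZ}, allowing an arbitrary invertible change of variables $M$ and arbitrary weights.

\paragraph{Weakly self-concordant functions} If $F(x)=\frac\ell2\|M(x-x_0)\|^2$ is a base, its distortion is at most $6+8\kappa^2\Delta+4\kappa^2\ell\sup_S\|M(x-x_0)\|^2$. This covers phase retrieval and, with $\ell=0$, convex self-concordant functions.

\paragraph{Logarithmic barriers} Suppose that a base satisfies $-\frac35\nabla^2F\preceq\nabla^2f\preceq\frac35\nabla^2F$. Then Proposition~\ref{prop:distortion} applies with $\Phi=\frac25F$. If $F$ is a convex quadratic plus any number of logarithmic barriers for linear or semidefinite constraints, with any positive weights, its distortion is at most $4$. Such bases arise in matrix factorization with the Kullback--Leibler loss.

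\paragraph{Polynomial optimization} Under the same two-sided bound, let $F$ also contain a term $\lambda(\|Mx\|^2+1)^p$. A multiple of $(\|Mx\|^2+1)^p$, depending only on $p$, is $1$-self-concordant (see the proof of \cite[Proposition 2.5]{GLLZ}). So the distortion is $O_p(\sup_S(\|Mx\|^2+1)^p)$, whatever $\lambda$ and the barrier weights are.

\section{Algorithm}\label{sec:alg}
The method needs crude Euclidean bounds, which we collect in one number $R$. Only $\log R$ enters the complexity.

\begin{assumption}\label{ass:main}
We have $R\ge\max\{2,n,\chi,\kappa,1/\kappa,1/\epsilon\}$, and $\|x-x_0\|\le R$ and $\|\nabla f(x)\|\le R$ for $x\in S$. Call a base \emph{admissible} if it has constant $\kappa$, distortion at most $\chi$, and $G_F(x_0)\preceq R^2I$. At least one admissible base exists.
\end{assumption}

\subsection{Base-Free Method (BFM)}
Let $\delta=\frac1{200}$ and $K=c_0\log R$, where $c_0$ is a large absolute constant. Set
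\begin{gather*}
\beta=\frac{\delta}{nK},\qquad\gamma=\frac{\beta}{40n},\qquad m=\Big\lceil\frac{nK^2}{\gamma\delta}\Big\rceil,\qquad B_0=\frac{\gamma\beta}{R^2}I,\\
T=\min\Big\{\frac{\delta^5\epsilon^2}{n^2},\ \frac{\beta^2}{64n\kappa^2\chi^4}\Big\}\le\bar T,\qquad\tau=\delta T,\qquad\theta=\frac{\tau}{2R^2}.
\end{gather*}
All these scalars lie between fixed powers of $RK$. We take $c_0$ so large that $e^K$ exceeds each fixed power of $RK$ that occurs below, and refer to this as \emph{the choice of $K$}.

Given a center $x$, a step $h$ is tested at the three points $x+h$ and $x\pm\chi h$. Let $\DCal$ be the set of steps for which at least one of the three values is at most $f(x)-\tau$. Define
\begin{equation}\label{eq:w}
\psi(h)=\frac{f(x+h)-f(x)+\tau}{T}+\sum_\pm\frac{f(x\pm\chi h)-f(x)+\tau}{\bar T},\qquad
w(h)=\begin{cases}0,&h\in\DCal,\\ \min\{1,\psi(h)\},&h\notin\DCal.\end{cases}
\end{equation}
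Thus $0\le w\le1$. Algorithm~\ref{alg:BFM} works in stages. Each stage restarts from the wide Gaussian $\mathcal N(0,B_0^{-1})$ and contracts it along steps with a large penalty $w$. A stage uses at most $6m+1$ values of $f$, and $O(n^3)$ arithmetic operations per value in the real-number model.

\begin{algorithm}[ht]
\caption{Base-Free Method (BFM)}\label{alg:BFM}
\begin{algorithmic}[1]
\State \textbf{Input:} $\epsilon,\kappa,\chi,R$ and a number of stages $J$.
\State \textbf{Initialization:} $x\gets x_0$.
\For{$j=1,\dots,J$}
\For{$k=0,\dots,m-1$}
\State Draw $\xi_k,\zeta_k\sim\mathcal N(0,I)$ and $U_k$ uniform on $[0,1]$, independently.
\State $h_k\gets e^{-KU_k}B_k^{-1/2}\xi_k$ and $d_k\gets B_k^{-1/2}\zeta_k$.
\State $X_k\gets\gamma\big(w(h_k)(\xi_k\xi_k^\top-I)-\beta I\big)$ and $B_{k+1}\gets B_k^{1/2}(I+X_k)B_k^{1/2}+B_0$.
\If{$h_k\in\DCal$ or $d_k\in\DCal$}
\State Let $z$ be a tested point with $f(z)\le f(x)-\tau$, and set $x\gets z+\theta(x_0-z)$.
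\State Declare the stage \emph{successful} and go to stage $j+1$.
\EndIf
\EndFor
\State Record the list $(x+d_0,\dots,x+d_{m-1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds and $J\ge4\Delta/\tau$. With probability at least $1-e^{-J/18}$, Algorithm~\ref{alg:BFM} records a list such that, for every admissible base $F$, at least half of its points $y$ satisfy
\begin{equation}\label{eq:goal}
\nu_{f,F}(y)\le\epsilon\qquad\text{and}\qquad f(y)\le f(x_0)+\epsilon^2.
\end{equation}
For failure probability $\eta$, the number of evaluations of $f$ that this requires is
\[
O\big(n^5K^3\Delta\epsilon^{-2}+n^6K^5\kappa^2\chi^4\Delta+n^3K^3\log(2/\eta)\big).
\]
\end{theorem}

\begin{remark}
The input $\chi$ need not be an estimate for any particular base. It can be raised until $\kappa\chi^2=1/(\sqrt nK\epsilon)$ without changing the order of the cost. With this choice, and $R$ a sufficiently large power of $1/\epsilon$, each base of finite distortion is admissible once $\epsilon$ is small. Also, a list that satisfies the theorem cannot be recognized without a base. Its existence is the analogue of the bound on $\min_j\nu_{f,F}(x_j)$ in \cite[Theorem 3.2]{GLLZ}.
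\end{remark}

\subsection{Convergence Analysis}
In the next four lemmas, $F$ is an arbitrary admissible base. The algorithm does not depend on it. The first lemma explains the small move toward $x_0$: it keeps the centers away from the boundary of the domain.

\begin{lemma}\label{lem:center}
Each successful stage lowers the value at the center by at least $\tau/2$. Every center $x$ satisfies $f(x)\le f(x_0)$ and $\frac{\bar T}{4R^2}I\preceq G_F(x)\preceq(\chi R/\theta)^2I$.
\end{lemma}
\begin{proof}
By induction, $f(z)\le f(x_0)-\tau$. The segment from $z$ to the new center lies in $\dom f$ and has length at most $\theta R$. While it stays in $S$, the value of $f$ rises by at most $\theta R^2=\tau/2$, so it never leaves $S$. This proves the claims about $f$. The upper bound on $G_F$ is (D1) for the points $x_0,z$ and $t=\theta$. Finally, if $\|v\|_x^2=\bar T$, then one of $x\pm v$ lies in $S$ by \eqref{eq:descent}, and so $\|v\|\le2R$.
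\end{proof}

We now fix a stage with center $x$ and write $G=G_F(x)$. Call a step $h$ \emph{flat} if $h\notin\DCal$ and $w(h)<1$. In that case the three terms of $\psi(h)$ lie in $(0,1)$. Using (D2), we obtain
\begin{equation}\label{eq:flat}
h\text{ flat}\ \Longrightarrow\ f(x+h)<f(x)-\tau+T,\quad x\pm\chi h\in S,\quad\tfrac14\|\cdot\|_x\le\|\cdot\|_{x+h}\le4\|\cdot\|_x.
\end{equation}
Throughout, $\xi\sim\mathcal N(0,I)$. For bounded measurable $\varphi$, differentiating the Gaussian density gives
\begin{equation}\label{eq:scale}
s\tfrac{d}{ds}\EE\varphi(s\xi)=\EE\big[\varphi(s\xi)(\|\xi\|^2-n)\big].
\end{equation}

The next lemma is the key estimate. The penalty $w$ is discontinuous, and the metric may be unbounded on $C$. Nevertheless, the average curvature of $w$ under \emph{any} centered Gaussian is controlled by the metric at the center.

\begin{lemma}\label{lem:key}
Let $L$ be an invertible matrix, $h=L\xi$ and $p=\PP(h\in\DCal)$. Then
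\[
H:=\EE\big[w(h)(\xi\xi^\top-I)\big]\preceq\Big(\frac\beta2+\frac{14p}{\beta}\Big)I+\frac{64}{T}L^\top GL.
\]
\end{lemma}
\begin{proof}
Fix a unit vector $v$. Let $a=\sqrt{\beta/2}$ and $u=aLv$, and consider the second difference $D=w(h+u)+w(h-u)-2w(h)$. We bound $\EE D$ from both sides.

\emph{Step 1: Gaussian shifts.} Let $Z=e^{-a^2/2}\cosh(av^\top\xi)$. For bounded $\varphi$ we have $\EE[\varphi(h+u)+\varphi(h-u)]=2\EE[\varphi(h)Z]$. Moreover, $\EE Z=1$ and $\EE(Z-1)^2=\cosh(a^2)-1\le0.55a^4$. The Hermite expansion of $Z$ reads $Z=1+\frac{a^2}2((v^\top\xi)^2-1)+Z'$, where $\EE Z'=0$ and $\EE Z'^2=\cosh(a^2)-1-a^4/2\le a^8/16$. By the Cauchy--Schwarz inequality,
\begin{gather}
\EE D=a^2v^\top Hv+2\EE\big[(w(h)-\tfrac12)Z'\big]\ge a^2v^\top Hv-a^4/4,\label{eq:lowD}\\
\PP(h+u\in\DCal)+\PP(h-u\in\DCal)\le2p+2\sqrt{0.55pa^4}\le5p+a^4/4.\label{eq:shift}
\end{gather}

\emph{Step 2: a pointwise bound.} Let $Q(y)=\min\{1,\chi^2\|u\|_y^2/\bar T\}$ for $y\in C$, and $Q(y)=0$ otherwise. Put $\Sigma=16\|u\|_x^2/T+Q(x+\chi h)+Q(x-\chi h)$. We claim that
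\begin{equation}\label{eq:point}
D\le2\Sigma+2\cdot\one_\DCal(h)+\one_\DCal(h+u)+\one_\DCal(h-u).
\end{equation}
Since $0\le w\le1$ and $w=0$ on $\DCal$, this is clear if one of $h$, $h\pm u$ lies in $\DCal$, if $w(h)=1$, or if $\Sigma\ge1$. In the remaining case $h$ is flat and $D\le\psi(h+u)+\psi(h-u)-2\psi(h)$. By \eqref{eq:flat} and $\Sigma<1$, we have $\|u\|_{x+h}^2\le16\|u\|_x^2<\bar T$ and $\|\chi u\|_{x\pm\chi h}^2<\bar T$. So \eqref{eq:descent} applies in both directions at each of the three tested points. The linear terms cancel, which gives $D\le2\Sigma$.

\emph{Step 3: the boundary layer.} Let $y=x+\chi h$ and $C_t=x+(1-t)(C-x)\subseteq C$. For an indicator function, the right-hand side of \eqref{eq:scale} is at most $\frac12\sqrt{2n}$ in absolute value. Hence, for $t\le\frac12$,
\[
\PP(y\in C\setminus C_t)\le\sqrt{n/2}\,\log\tfrac1{1-t}\le t\sqrt n.
\]
On $C_t$ we have $\|u\|_y\le\chi\|u\|_x/t$ by (D1). For $\lambda>0$, take $t=\chi\|u\|_x/\lambda$ to obtain
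\[
\PP(y\in C,\ \|u\|_y>\lambda)\le2\sqrt n\,\chi\|u\|_x/\lambda;
\]
when $t>\frac12$ this bound is trivial. Therefore
\begin{equation}\label{eq:weak}
\EE Q(y)=\int_0^1\PP\big(y\in C,\ \|u\|_y>\sqrt{s\bar T}/\chi\big)\,ds\le8\kappa\sqrt n\,\chi^2\|u\|_x.
\end{equation}
The same holds for $x-\chi h$ by symmetry.

\emph{Step 4: conclusion.} Let $\ell=\|Lv\|_x$, so that $\|u\|_x=a\ell$. Combining \eqref{eq:lowD}--\eqref{eq:weak} and dividing by $a^2=\beta/2$ yields
\[
v^\top Hv\le\frac{32\ell^2}{T}+\frac{32\kappa\sqrt n\,\chi^2\ell}{a}+\frac{14p}{\beta}+\frac\beta4.
\]
By the inequality $s\le\beta/4+s^2/\beta$, the second term is at most $\beta/4+2048n\kappa^2\chi^4\ell^2/\beta^2$. This is at most $\beta/4+32\ell^2/T$ by the definition of $T$.
\end{proof}

Let $A_k$ be the indicator that iteration $k$ of the stage is executed, and let $\EE_k$ and $\PP_k$ be conditioned on the history before that iteration. Terms multiplied by $A_k=0$ are read as zero, and sums over $k$ run from $0$ to $m-1$. Note that $X_k\succeq-\frac12I$, so $B_k\succeq B_0$. The next two lemmas show that the Gaussian stays wide and that it becomes narrow enough.

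\begin{lemma}\label{lem:wide}
For all $k$ we have $\EE[A_kB_k]\preceq\alpha G$, where $\alpha=72n/(\delta T)$.
\end{lemma}
\begin{proof}
Let $A_k=1$ and $p_k=\PP_k(h_k\in\DCal)$. Apply Lemma~\ref{lem:key} with $L=e^{-KU_k}B_k^{-1/2}$ and average over $U_k$, using $\EE e^{-2KU_k}\le1/(2K)$. Since $A_{k+1}\le1-\one_\DCal(h_k)$ and $w=0$ on $\DCal$,
\[
\EE_k[A_{k+1}B_{k+1}]\preceq\Big((1-p_k)(1-\gamma\beta)+\frac{\gamma\beta}2+\frac{14\gamma p_k}{\beta}\Big)B_k+B_0+\frac{32\gamma}{KT}G.
\]
The coefficient of $B_k$ is at most $1-\gamma\beta/2$, because $14\gamma/\beta\le\frac12\le1-\gamma\beta$. By induction,
\[
\EE[A_kB_k]\preceq\frac{2}{\gamma\beta}\Big(B_0+\frac{32\gamma}{KT}G\Big)=\frac{2}{R^2}I+\frac{64n}{\delta T}G.
\]
Finally, $2R^{-2}I\preceq8G/T$ by Lemma~\ref{lem:center}.
\end{proof}

\begin{lemma}\label{lem:narrow}
Let $W_k=\EE_kw(d_k)$. Then $\frac1m\sum_k\EE[A_kW_k]\le10\delta$.
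\end{lemma}
\begin{proof}
Let $\sigma=\sum_kA_k\ge1$. We have $B_\sigma\preceq\sum_kA_kB_{k+1}$ and $\EE_kB_{k+1}\preceq(1+\gamma)B_k+B_0\preceq3B_k$. By Lemmas~\ref{lem:wide} and~\ref{lem:center} and the choice of $K$, it follows that $\EE B_\sigma\preceq3m\alpha G\preceq e^KB_0$. Jensen's inequality and the bound $\log(1+s)\ge s-s^2$ for $s\ge-\frac12$ give
\begin{equation}\label{eq:logdet}
nK\ge\EE\log\det B_\sigma-\log\det B_0\ge\sum_k\EE\big[A_k(\tr X_k-\tr X_k^2)\big].
\end{equation}
Let $W_k'=\EE_kw(e^{-K}d_k)$. Integrating \eqref{eq:scale} against $ds/(Ks)$ over $[e^{-K},1]$ yields the first of the relations
\[
\EE_k\tr X_k=\frac\gamma K(W_k-W_k'-\delta),\qquad
\EE_k\tr X_k^2\le2\gamma^2(n^2+n+n\beta^2)\le\frac{\gamma\delta}{K}.
\]
To bound $W_k'$, let $h=e^{-K}d_k$, so that $\EE_k\|h\|^2\le e^{-2K}\tr B_0^{-1}$. By Markov's inequality, Lemma~\ref{lem:center} and the choice of $K$, we have $R\chi\|h\|+\chi^2\|h\|_x^2\le\tau$ with probability at least $1-\delta$. On this event, \eqref{eq:descent} shows that all three tested values are at most $f(x)+\tau$, so $w(h)\le6\tau/T=6\delta$. Thus $W_k'\le7\delta$. Substituting in \eqref{eq:logdet}, we get $\frac1m\sum_k\EE[A_kW_k]\le9\delta+nK^2/(\gamma m)\le10\delta$.
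\end{proof}

We can now treat all bases at once. Call a stage \emph{productive} if it is successful, or if it records a list with the property stated in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:stage}
Conditionally on the earlier stages, a stage is productive with probability at least $\frac23$.
\end{lemma}
\begin{proof}
Let $\mathcal G=\{G_F(x):F\text{ admissible}\}$. The matrix $\bar B=\frac1m\sum_k\EE[A_kB_k]\succ0$ does not depend on the base, and $\bar B\preceq\alpha G$ for every $G\in\mathcal G$ by Lemma~\ref{lem:wide}. Call a flat step $d$ \emph{$G$-good} if $\|\nabla f(x+d)\|_{G^{-1}}\le\epsilon/6$, and \emph{$G$-steep} otherwise.

\emph{Step 1: steep steps are rare.} Fix an admissible base and $G=G_F(x)$. For the analysis only, draw an independent $u\sim\mathcal N(0,\rho^2G^{-1})$, where $\rho^2=\delta^2/(\alpha n)=\delta^3T/(72n^2)$. Let $d$ be $G$-steep and $y=x+d$. Then $\nabla f(y)^\top u$ is a centered normal variable with standard deviation at least $\rho\epsilon/6$, and $\rho\epsilon/6\ge2T$ because $T\le\delta^5\epsilon^2/n^2$. By \eqref{eq:flat}, $\EE\|u\|_y^2\le16n\rho^2\le T/100$. So with probability at least $0.158-0.01>\frac17$, both $\nabla f(y)^\top u\le-2T$ and $\|u\|_y^2\le T$ hold. In that case \eqref{eq:descent} and \eqref{eq:flat} give $f(y+u)\le f(y)-T<f(x)-\tau$, that is, $d+u\in\DCal$.

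Let $q_k=\PP_k(d_k\in\DCal)$. By Pinsker's inequality, shifting $\mathcal N(0,B_k^{-1})$ by $u$ changes probabilities by at most $\frac12\|u\|_{B_k}$. Since $G^{-1}\preceq\alpha\bar B^{-1}$,
\[
\tfrac17\PP_k(d_k\text{ is $G$-steep})\le\PP_k(d_k+u\in\DCal)\le q_k+\tfrac\rho2\sqrt{\tr(B_kG^{-1})}\le q_k+\tfrac\delta2\sqrt{\tr(B_k\bar B^{-1})/n}.
\]
Let $Y_k(G)$ be the indicator that $A_k=1$, $d_k\notin\DCal$ and $d_k$ is not $G$-good. Such a step is $G$-steep or has $w(d_k)=1$. Hence
\[
\EE_kY_k(G)\le E_k:=A_k\Big(W_k+7q_k+\tfrac72\delta\sqrt{\tr(B_k\bar B^{-1})/n}\Big),
\]
and $E_k$ does not depend on $G$. The stage ends as soon as $d_k\in\DCal$, so $\sum_k\EE[A_kq_k]\le1$. Lemma~\ref{lem:narrow}, the Cauchy--Schwarz inequality and the definition of $\bar B$ now give $\frac1m\sum_k\EE E_k\le10\delta+\frac7m+\frac72\delta\le14\delta$. Thus $\sum_kE_k\le m/4$ with probability at least $1-56\delta=0.72$.

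\emph{Step 2: a union bound over metrics.} By Lemma~\ref{lem:center}, $\mu I\preceq G\preceq\Lambda I$ for all $G\in\mathcal G$, where $\mu=\bar T/(4R^2)$ and $\Lambda=(\chi R/\theta)^2$. Let $\mathcal G_0$ be a maximal $\mu$-separated subset of $\mathcal G$ in the operator norm. Comparing volumes, $|\mathcal G_0|\le(3\Lambda/\mu)^{n^2}\le e^{n^2K}$. By the Azuma--Hoeffding inequality, we have $\sum_kY_k(G')\le\sum_kE_k+m/4$ for all $G'\in\mathcal G_0$, except with probability $e^{n^2K-m/8}\le0.01$. So with probability at least $0.71$, the stage is successful, or for each $G'\in\mathcal G_0$ at least half of the steps $d_k$ are $G'$-good.

Consider the second case and any admissible $F$. There is $G'\in\mathcal G_0$ with $G'\preceq G_F(x)+\mu I\preceq2G_F(x)$. If $d$ is $G'$-good, then \eqref{eq:flat} for the base $F$ yields $f(x+d)\le f(x_0)+\epsilon^2$ and
\[
\nu_{f,F}(x+d)\le4\|\nabla f(x+d)\|_{G_F(x)^{-1}}\le4\sqrt2\,\epsilon/6<\epsilon.\qedhere
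\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:stage} and the Azuma--Hoeffding inequality, more than $J/2$ stages are productive with probability at least $1-e^{-J/18}$. By Lemma~\ref{lem:center}, at most $2\Delta/\tau\le J/2$ stages are successful. Hence some productive stage records a list. For the count, take $J=\lceil4\Delta/\tau+18\log(1/\eta)\rceil$ and use $m=O(n^3K^3)$ and $1/\tau=O(n^2\epsilon^{-2}+n^3K^2\kappa^2\chi^4)$.
\end{proof}

\section{A Lower Bound for Deterministic Methods}\label{sec:lower}
RNM and ARM are deterministic, and their complexity does not involve the distortion. We show that no deterministic method can keep this property without the base. The method may know $\dom f$, $\kappa$, $\chi$ and $R$, and each query returns the value and all derivatives of $f$. We count the starting point and any output as queries.

\begin{theorem}\label{thm:lower}
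There are absolute constants $c$ and $N_0$ with the following property. For every $N\ge N_0$ and every deterministic method, there are a $C^\infty$ function $f$ on an open box in $\br^4$ and a base $F$, admissible under Assumption~\ref{ass:main} with $x_0=0$, $\kappa=1$, $\epsilon=\frac18$ and $\chi=R=N^c$, such that $\Delta\le1$ and each of the first $N$ queries $y$ satisfies
\[
\nu_{f,F}(y)>\tfrac18\qquad\text{or}\qquad f(y)>f(x_0)+2.
\]
In contrast, RNM with the base $F$ reaches \eqref{eq:goal} within $140$ iterations.
\end{theorem}

The proof starts from a thin, wrinkled valley that can be followed only at unit speed. The valley is saddle shaped, so every point in it has a downhill direction with no curvature. After seeing the queries, we separate them by thin parallel slabs, straighten the function along that direction in each slab, and build a base that exploits this.

\begin{proof}
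The notation is local to this proof. All implied constants are absolute and $N$ is large. Write $x=(p,z)\in\br^3\times\br$, and let $L=4N$ and $D=(-L,L)^3\times(-2L^2,2L^2)$.

\emph{Step 1: the valley.} Fix a smooth $\varphi\ge0$, supported in $(-1,1)$, with $\sum_{k\in\mathbb Z}\varphi(s-k)=1$. Let
\[
b(p)=p_1p_2+\sum_{k\ge2}c_k\varphi(\|p\|-k),\qquad c_k\in[0,c_*].
\]
The constant $c_*>0$ is so small that the sum and its first three derivatives are bounded by $\frac1{100}$. Fix a smooth $\Psi:\br\to[0,3]$ with $\Psi(0)=0$ and $\Psi(s)=3$ for $|s|\ge1$. With $M=8N/c_*$, define on $D$
\[
H(x)=\Psi\big(M(z-b(p))\big),\qquad f_0(x)=H(x)-p_1/L.
\]
The \emph{valley} is the set where $|z-b(p)|\le1/M$. Outside it, $f_0=3-p_1/L>2$.

Draw the $c_k$ independently and uniformly, and run the method with simulated answers. A query $x^i=(p^i,z^i)\in D$, $i=0,\dots,N-1$, is answered according to $f_0$ if $\|p^i\|<i+2$, and according to $3-p_1/L$ otherwise. Queries outside $D$ return $+\infty$ and are ignored from now on. Answer $i$ depends only on the $c_k$ with $k\le i+2$, so $x^i$ depends only on those with $k\le i+1$. If $\|p^i\|\ge i+2$, then $\varphi(\|p^i\|-k)\ge\frac12$ for some $k\ge i+2$. Hence $x^i$ lies in the valley with conditional probability at most $4/(Mc_*)=1/(2N)$. By a union bound, we can fix the $c_k$ so that this never happens. Then all simulated answers are true for $f_0$, and every query in the valley has $\|p^i\|\le N+1$.

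\emph{Step 2: the slabs.} Let $a\in\br^4$ be the third coordinate vector plus a uniform element of $[-N^{-2},N^{-2}]^4$. For fixed $v\ne0$ we have $\PP(|a^\top v|<N^{-5}\|v\|)\le2N^{-3}$. So we can fix $a$ such that
\begin{equation}\label{eq:sep}
|a^\top(x^i-x^j)|\ge N^{-5}\|x^i-x^j\|\qquad\text{for all }i,j.
\end{equation}
Let $r=N^{-c_1}$, with $c_1$ chosen below, and let $\rho=r^3N^{-8}$. The union of the intervals $[a^\top x^i-3\rho,a^\top x^i+3\rho]$ has connected components of length at most $6N\rho$. Let $I_k=[l_k-3\rho,l_k'+3\rho]$ be those components that contain the projection of a query in the valley, and choose one such query $\bar x_k=(\bar p_k,\bar z_k)$ for each. By \eqref{eq:sep}, every query that projects into $I_k$ is within $6r^3N^{-2}$ of $\bar x_k$.

Choose smooth cutoffs $\alpha_k,\beta_k:\br\to[0,1]$ whose first three derivatives are $N^{O(1)}$, as follows. The function $\alpha_k$ is supported in $I_k$ and equals $1$ on $[l_k-2\rho,l_k'+2\rho]$. The function $\beta_k$ is supported in the latter interval and equals $1$ on $[l_k-\rho,l_k'+\rho]$.

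\emph{Step 3: straightening.} Consider directions $u=(v,\nabla b(\bar p_k)^\top v)$ with $v=(1,s,v_3)$ and $|s|\le1$. Since $\|\nabla b(\bar p_k)\|\le N+2$, the equation $a^\top u=0$ determines $v_3=O(1/N)$ as a continuous function of $s$. Then $\|v\|\le2$, and $\nabla^2b(\bar p_k)[v,v]$ is within $\frac1{25}$ of $2s$, so it vanishes for some $s$. The resulting direction $u_k$ satisfies
\[
a^\top u_k=0,\qquad\|u_k\|\le L,\qquad\partial_{u_k}H(\bar x_k)=\partial_{u_k}^2H(\bar x_k)=0.
\]
Use the coordinates $x=\bar x_k+tu_k+\xi$ with $\xi\in\{0\}\times\br^3$. In them, the derivatives of $H$ up to order three are bounded on $D$ by some $P=N^{O(1)}$ that does not depend on $r$. Let $\zeta:\br\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define
\[
H_k(x)=H(\bar x_k)+\zeta(t/r)\,\zeta(\|\xi\|/r^3)\big(H(x)-H(\bar x_k)\big).
\]
On the support of the cutoff, Taylor's formula gives $H-H(\bar x_k)=O(Pr^3)$, $\partial_tH=O(Pr^2)$ and $\partial_t^2H=O(Pr)$. Thus $\partial_tH_k$ and $\partial_t^2H_k$ are $O(Pr)$ everywhere. We choose $c_1$ so that
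\begin{equation}\label{eq:straight}
|\partial_{u_k}H_k|\le L^{-2},\qquad|\partial_{u_k}^2H_k|\le L^{-2}.
\end{equation}
Now let $f(x)=f_0(x)+\sum_k\alpha_k(a^\top x)(H_k(x)-H(x))$ on $D$, and $f=+\infty$ elsewhere. Every query that projects into $I_k$ has $|t|<r$ and $\|\xi\|\le6(1+L)r^3N^{-2}<r^3$. Hence $f=f_0$ near every query, and the method makes the same queries on $f$. Also $f(0)=0$ and $f\ge-1$, so $\Delta\le1$. Both $\|\nabla f\|$ and $\|\nabla^2f\|$ are bounded on $D$ by some $\Lambda$ with $1\le\Lambda\le N^{O(1)}$.

\emph{Step 4: the base.} Define $G_k\succ0$ by
\[
h^\top G_kh=4t^2/L^2+2(\Lambda+\Lambda^2L^4)\|\xi\|^2\qquad\text{for }h=tu_k+\xi,\ \xi\in\{0\}\times\br^3.
\]
Where $\alpha_k(a^\top x)=1$, Eq.~\eqref{eq:straight} gives $\nabla^2f(x)[h,h]\le t^2/L^2+2\Lambda L|t|\|\xi\|+\Lambda\|\xi\|^2\le\frac12h^\top G_kh$. Let
\[
A(s)=2\Lambda I+\sum_k\beta_k(s)(G_k-2\Lambda I).
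\]
Then $\nabla^2f(x)\preceq\frac12A(a^\top x)$ on $D$. Moreover, $A$, $A^{-1}$ and the first three derivatives of $A$ are bounded by $N^{O(1)}$. For $W\ge1$, set
\[
g_1(x)=\tfrac12x^\top A(a^\top x)x+\tfrac12W^2(a^\top x)^2,\qquad|h|_x^2=h^\top A(a^\top x)h+W^2(a^\top h)^2.
\]
Every term of $\nabla^2g_1(x)[h,h]-|h|_x^2$ and of $\nabla^3g_1(x)[h,h,h]$ contains a derivative of $A$, and therefore a factor $a^\top h$. We have $|a^\top h|\le|h|_x/W$ and $\|h\|\le N^{O(1)}|h|_x$. So for a sufficiently large $W=N^{O(1)}$, on $D$,
\[
\nabla^2g_1(x)[h,h]\ge\tfrac34|h|_x^2,\qquad|\nabla^3g_1(x)[h,h,h]|\le|h|_x^3\le2\big(\nabla^2g_1(x)[h,h]\big)^{3/2}.
\]
Let $g_2$ be the logarithmic barrier of the eight faces of $D$. Then $g=g_1+g_2$ is $1$-self-concordant with domain $D$, and $F=g-f$ is convex. Thus $F$ is a base with $\kappa=1$, and $G_F(0)\preceq N^{O(1)}I$.

The Hessian of $g_1$, its inverse, its derivative and the diameter of $D$ are all bounded by $N^{O(1)}$. Hence $g_1$ satisfies (D1) and (D2) with $\chi=N^{O(1)}$. So does $g_2$, by the proof of Proposition~\ref{prop:distortion}, and therefore so does their sum. This verifies Assumption~\ref{ass:main} and the admissibility of $F$ for a suitable $c$.

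\emph{Step 5: conclusion.} A query outside the valley has $f>2$. A query $y$ in the valley projects into some $[l_k,l_k']$. Its $p$-coordinates are at most $L/2$ and its $z$-coordinate is at most $L^2$ in absolute value. Hence $\nabla^2g_2(y)[u_k,u_k]\le34/L^2$. Since $a^\top u_k=0$, we also have $\nabla^2g_1(y)[u_k,u_k]=u_k^\top G_ku_k=4/L^2$. By \eqref{eq:straight},
\[
\nu_{f,F}(y)\ge\frac{|\nabla f(y)^\top u_k|}{\|u_k\|_y}\ge\frac{L^{-1}-L^{-2}}{\sqrt{38}/L}>\frac18.
\]
Finally, a step of RNM from $x$ lowers $f$ by at least $\omega(\nu_{f,F}(x))$ when $\kappa=1$ \cite[Proposition 2.6]{GLLZ}. The last claim follows from $\Delta\le1$ and $\omega(\frac18)>\frac1{140}$.
\end{proof}

\section{Conclusions}\label{sec:conclu}
The base in non-convex self-concordance can be moved from the algorithm to the analysis. One run of a method that sees only function values attains the $\epsilon^{-2}$ guarantee for all admissible bases at once, and the choice of coordinates affects its cost only logarithmically. The price is a polynomial factor in the dimension and an additive term polynomial in the distortion. Deterministic methods cannot avoid polynomial dependence on the distortion, whatever derivatives they use.

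Two questions remain open. The powers of $n$ and the constants in Theorem~\ref{thm:main} are large, and we claim neither that they are optimal nor that the method is practical. Also, our lower bound uses determinism when it places the slabs, so it does not rule out a randomized method whose cost is polylogarithmic in the distortion.

\begin{thebibliography}{99}\small
\bibitem{AH18} A.~A. Ahmadi and G.~Hall. DC decomposition of nonconvex polynomials with algebraic techniques. \emph{Mathematical Programming}, 169, 2018.
\bibitem{BBT17} H.~H. Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. \emph{Mathematics of Operations Research}, 42(2), 2017.
\bibitem{BSTV18} J.~Bolte, S.~Sabach, M.~Teboulle, and Y.~Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. \emph{SIAM Journal on Optimization}, 28(3), 2018.
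\bibitem{CDHS20} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem{DS24} P.~Dvurechensky and M.~Staudigl. Barrier algorithms for constrained non-convex optimization. arXiv:2404.18724, 2024.
\bibitem{GCYU24} W.~Gao, Y.-C. Chu, Y.~Ye, and M.~Udell. Gradient methods with online scaling. arXiv:2411.01803, 2024.
\bibitem{GLLZ} D.~Goldfarb, L.~Lai, T.~Lin, and J.~Zhang. Non-convex self-concordant functions: Practical algorithms and complexity analysis. arXiv:2511.15019, 2025.
\bibitem{Gul97} O.~G\"uler. Hyperbolic polynomials and interior point methods for convex programming. \emph{Mathematics of Operations Research}, 22(2), 1997.
\bibitem{HO01} N.~Hansen and A.~Ostermeier. Completely derandomized self-adaptation in evolution strategies. \emph{Evolutionary Computation}, 9(2), 2001.
\bibitem{HZ26} C.~He and S.~Zhang. Proximal point Newton methods for nonconvex optimization. arXiv:2610.36256, 2026.
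\bibitem{JKLSZ23} M.~I. Jordan, G.~Kornowski, T.~Lin, O.~Shamir, and M.~Zampetakis. Deterministic nonsmooth nonconvex optimization. In \emph{COLT}, 2023.
\bibitem{Kha96} L.~G. Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Mathematics of Operations Research}, 21(2), 1996.
\bibitem{KPSH23} F.~Kunstner, V.~S. Portella, M.~Schmidt, and N.~Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.
\bibitem{LV16} J.~C.~H. Lee and P.~Valiant. Optimizing star-convex functions. In \emph{FOCS}, 2016.
\bibitem{LFN18} H.~Lu, R.~M. Freund, and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM Journal on Optimization}, 28(1), 2018.
\bibitem{Nes18} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{NN94} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
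\bibitem{NP06} Y.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Mathematical Programming}, 108(1), 2006.
\bibitem{NS17} Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17(2), 2017.
\bibitem{NT97} Y.~Nesterov and M.~J. Todd. Self-scaled barriers and interior-point methods for convex programming. \emph{Mathematics of Operations Research}, 22(1), 1997.
\bibitem{SAMY26} C.~Si, K.~An, S.~Ma, and M.~Yan. From non-convex self-concordant regularization to scalable quasi-Newton training of PINNs. arXiv:2608.04206, 2026.
\bibitem{WSG14} D.~Wierstra, T.~Schaul, T.~Glasmachers, Y.~Sun, J.~Peters, and J.~Schmidhuber. Natural evolution strategies. \emph{Journal of Machine Learning Research}, 15, 2014.
\bibitem{YZ19} H.~Ye and T.~Zhang. Mirror natural evolution strategies. arXiv:1910.11490, 2019.
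\end{thebibliography}
\end{document}
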